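# Worst-Case Conditioning of Orthogonal Matching Pursuit with Trigonometric Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares problems generated by Orthogonal Matching Pursuit with redundant trigonometric dictionaries are analyzed, without assumptions on the signal. For the Fourier dictionary in dimension $N$, with any redundancy of at least two, the Gram matrix of the first $k$ selected atoms is shown to have smallest eigenvalue at least $e^{-C\sqrt k}$, with $C$ an absolute constant. If the redundancy and $k$ are large enough, and $N\ge4k^2$, the bound is attained up to the value of $C$. In that range the worst-case number of iterations in a projection step of Self Projected Matching Pursuit, at relative accuracy $1/k$, is therefore $e^{\Theta(\sqrt k)}$. The eigenvalue bound extends to cosine dictionaries of bounded redundancy at least two. For $k\le N/4$ it also extends to the mixed cosine and sine dictionary, with a logarithmic factor in the exponent.

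## 1 Introduction

Greedy strategies approximate a signal by selecting atoms, one at a time, from a redundant dictionary. Matching Pursuit (MP) [1] subtracts the contribution of each new atom. Orthogonal Matching Pursuit (OMP) [2] projects the signal onto the span of all the atoms selected so far. Self Projected Matching Pursuit (SPMP) [3] saves memory by computing that projection with MP itself.

Rebollo-Neira, Rozložník and Sasmal [4] proved that each iteration of the $k$-th projection multiplies the squared projection error by at most $1-\lambda_k/k$. Here $\lambda_k$ is the smallest eigenvalue of the Gram matrix of the selected atoms. They concluded that SPMP can be effective at any coherence, provided that the least squares problem is well posed, and illustrated this with trigonometric dictionaries. However, that problem is chosen by the algorithm. The question left open is how ill posed the algorithm can make it.

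The usual tools do not settle this. Coherence bounds [5] become vacuous after a few atoms. Fourier atoms are well conditioned when their frequencies are separated by a fixed margin more than one Fourier bin [6], but OMP need not respect such a separation. Consecutive atoms of a redundant Fourier dictionary are exponentially ill conditioned [6–8]. The triangular structure of greedy selection gives only a bound exponential in $k$, as it does for empirical interpolation [9]. Subexponential and polynomial bounds are known for Leja points [10, 11]. There the maximized polynomial is determined by the previous points, whereas in OMP it has many further zeros, dictated by the signal. We are not aware of a previous subexponential bound for OMP with these dictionaries that is valid for all signals.

Let $N$ be the signal length and $M$ the number of atoms in each of the Fourier, cosine and sine dictionaries. The contributions of this paper, all in exact arithmetic, are:

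- **A bound for every signal.** For the Fourier dictionary with $2N\le M\le\infty$ we prove that $\lambda_k\ge e^{-C\sqrt k}$, with $C$ absolute. The same holds for the cosine and sine dictionaries with $2N\le M\le\rho N$, with $C$ depending on $\rho$ (Theorem 1).
- **The mixed dictionary.** For the union of the cosine and sine dictionaries, which is used in [4], we prove that $\lambda_k\ge M^{-C\sqrt k}$ when $M\ge N\ge4k$ (Theorem 2).
- **Optimality.** For large $k$ and $N\ge4k^2$ we construct signals with $\lambda_k\le e^{-c\sqrt k}$. This covers the Fourier dictionary at every sufficiently large redundancy, and the cosine and mixed dictionaries for a suitable $M=(2+o(1))N$ (Theorem 3).
- **The cost of self projections.** For any dictionary and signal, the slowest of the first $k$ projections takes $1/\lambda_k$ iterations to reach relative accuracy $1/k$, up to factors polynomial in $k$ and one iteration (Theorem 4).

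The proof of Theorem 1 associates with the selected frequencies a region that later frequencies cannot enter. This follows the principle of exclusion by screening, which Lieb, Rougerie and Yngvason [12] used for planar Coulomb systems. We also use the level set iteration of De Giorgi and Stampacchia [13] and the discretization of logarithmic potentials [14]. The step that produces the square root is Lemma 5: on average, each greedy selection adds only a bounded amount of energy.

Sec. 2 proves the lower bounds on $\lambda_k$, and Sec. 3 constructs the worst-case signals. Sec. 4 applies the results to SPMP. Conclusions are drawn in Sec. 5.

## 2 OMP with trigonometric dictionaries

We assume $N\ge4$. Inner products are linear in the second argument. The letters $C$ and $c$ denote positive constants that may change from line to line. In Secs. 2.1–2.4 they may depend on the parameter $t$ introduced below. Elsewhere they are absolute.

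Given a dictionary $\mathcal D$ of unit vectors, OMP starts from $\mathbf r^0=\mathbf f$. While $\mathbf r^{j-1}\ne0$, it selects an atom $\mathbf d_j$ maximizing $|\langle\mathbf d,\mathbf r^{j-1}\rangle|$ and sets $\mathbf r^j=\mathbf f-\mathbf P_j\mathbf f$. Here $\mathbf P_j$ is the orthogonal projector onto $\operatorname{span}\{\mathbf d_1,\dots,\mathbf d_j\}$.

Let $\mathbf S_k$ have columns $\mathbf d_1,\dots,\mathbf d_k$, and let $\lambda_k$ be the smallest eigenvalue of $\mathbf G_k=\mathbf S_k^*\mathbf S_k$. Let $\Delta_j$ be the distance from $\mathbf d_j$ to the span of the other $k-1$ atoms. The numbers $\Delta_j^{-2}$ are the diagonal entries of $\mathbf G_k^{-1}$, so
$$\frac1k\min_j\Delta_j^2\le\lambda_k\le\min_j\Delta_j^2.\tag{1}$$

The Fourier atoms are
$$e_x(n)=N^{-1/2}\exp\Big(\frac{2\pi\mathrm i x}{N}\Big(n-\frac{N+1}2\Big)\Big),\qquad n=1,\dots,N.$$
The dictionary $\mathcal D^f$ consists of the $\mathbf e_x$ with $x\in\frac NM\mathbb Z\cap[0,N)$. The value $M=\infty$ means that all $x\in[0,N)$ are allowed. The dictionaries $\mathcal D^c$ and $\mathcal D^s$ in $\mathbb R^N$ consist of the normalized vectors
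$$\cos\frac{\pi m(n-\frac12)}M\quad(0\le m<M),\qquad\sin\frac{\pi m(n-\frac12)}M\quad(0<m\le M),$$
and $\mathcal D^{cs}=\mathcal D^c\cup\mathcal D^s$.

### 2.1 Peak sequences

Since $\mathbf e_{x+N}=\pm\mathbf e_x$, frequencies are regarded as points of $\mathbb T=\mathbb R/N\mathbb Z$. For $x\in\mathbb T$ we write $|x|$ for the distance to $0$.

The *correlation function* of $\mathbf r\in\mathbb C^N$ is $F(x)=\langle\mathbf e_x,\mathbf r\rangle$. The moduli of these functions are exactly the functions $|p(e^{2\pi\mathrm ix/N})|$ with $p$ a polynomial of degree less than $N$. By the Parseval identity and the Cauchy–Schwarz and Bernstein inequalities,
$$\|\mathbf r\|^2=\sum_{n\bmod N}|F(n)|^2,\qquad\|F\|_\infty\le\|\mathbf r\|,\qquad\|F'\|_\infty\le\pi\|F\|_\infty.\tag{2}$$
Also, $\langle\mathbf e_x,\mathbf e_y\rangle=D(x-y)$, where $D(x)=\sin(\pi x)/(N\sin(\pi x/N))$.

Let $0<t\le1$ and $k\le N$. We call $x_1,\dots,x_k\in\mathbb T$ a *$t$-peak sequence* if the mutual distances are at least $t/\pi$ and, for each $j$, some nonzero correlation function $F_j$ satisfies
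$$F_j(x_i)=0\quad(i\le j-2),\qquad|F_j(x_j)|\ge t\|F_j\|_\infty.\tag{3}$$
The index $j-1$ is exempted so that real atoms, which contribute two frequencies at once, are covered. Every subsequence of a $t$-peak sequence is a $t$-peak sequence.

**Lemma 1.** *If $M\ge2N$, the frequencies selected by OMP from $\mathcal D^f$ form a $\frac15$-peak sequence.*

*Proof.* The correlation function $F_j$ of $\mathbf r^{j-1}$ vanishes at $x_1,\dots,x_{j-1}$. Every point is within $1/4$ of the grid, so (2) gives $|F_j(x_j)|\ge(1-\pi/4)\|F_j\|_\infty>\|F_j\|_\infty/5$. The separation then follows from (2). ∎

### 2.2 Logarithmic potentials

Integrals and convolutions are over $\mathbb T$, and $\bar g$ is the mean of $g$. Set
$$\ell(x)=\log|2\sin(\pi x/N)|,\qquad\kappa(x)=(N\sin(\pi x/N))^{-2}\ge(\pi|x|)^{-2},$$
$$\mathcal Lu(x)=\mathrm{p.v.}\!\int(u(x)-u(y))\kappa(x-y)\,dy,\qquad\mathcal E(u)=\frac12\iint(u(x)-u(y))^2\kappa(x-y)\,dx\,dy.$$
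On $e^{2\pi\mathrm inx/N}$, with $n\ne0$, the operator $\mathcal L$ acts as multiplication by $2|n|/N$, and convolution with $\ell$ as multiplication by $-N/(2|n|)$. Both annihilate constants. Hence
$$\mathcal L(\ell*g)=\ell*\mathcal Lg=\bar g-g.\tag{4}$$
At a maximum point of a smooth function $u$ one has $\mathcal Lu\ge0$, with equality only if $u$ is constant.

Split $\ell=\ell_0+\ell_1$, where $\ell_0(x)=\log\min(1,|x|)$. Then $\int|\ell_0|=2$, and direct calculation gives
$$\ell_1(x)=\log\frac{1+|x|}N+O(1),\qquad|\ell_1'(x)|\le\frac C{1+|x|},\qquad|\ell_1''(x)|\le\frac C{|x|^2}\quad(|x|>1).\tag{5}$$
The total variation of $\ell_1'$ is at most $C$. We shall use two elementary bounds:
$$|\ell*g(x)-\ell*g(y)|\le C+2\log(1+|x-y|)\qquad\text{if }0\le g\le C,\ \textstyle\int g\le2,\tag{6}$$
$$\int\frac{|g(y)|\,dy}{1+|x-y|}\le C\log(k+2)\qquad\text{if }|g|\le C,\ \textstyle\int|g|\le2k.\tag{7}$$
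The first follows from (5). The second follows by splitting the integral at $|x-y|=k$.

The next two lemmas convert a density into a vector orthogonal to prescribed atoms.

**Lemma 2.** *Let $\nu\ge0$ be continuous on $\mathbb T$, with integral a positive integer $m$. Fix $a\in\mathbb R$. Put $\Theta(x)=\int_0^x\nu$ and $s_i=\min\{x\in\mathbb R:\Theta(x)=i+a\}$. Then*
$$\Big|\sum_{i\bmod m}\ell_1(x-s_i)-\ell_1*\nu(x)\Big|\le C+C\int\frac{|1-\nu(y)|}{1+|x-y|}\,dy.$$

*Proof.* Let $\chi(s)=\lfloor s-a\rfloor-(s-a)+\frac12$. The periodic function $\chi\circ\Theta$ has distributional derivative $\sum\delta_{s_i}-\nu$. The quantity to be bounded is therefore $\ell_1'*(\chi\circ\Theta)$. Write
$$\chi\circ\Theta=(\chi\circ\Theta)\nu+(\chi\circ\Theta)(1-\nu).$$
Since $\chi$ has mean zero, the first term has a periodic primitive bounded by one. Its contribution is at most the total variation of $\ell_1'$. The contribution of the second term is bounded using (5). ∎

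**Lemma 3.** *Let $Z$ be a list of $N$ points of $\mathbb T$, exactly one of which is $0$. Put $U(x)=\sum_{z\in Z}\ell_1(x-z)$. There is a vector $\mathbf r$ whose correlation function satisfies $|F(0)|=1$ and*
$$|F(x)|\le\frac{Ce^{U(x)-U(0)}}{1+|x|}\prod_{z\ne0}\frac{\min(1,|x-z|)}{\min(1,|z|)}.$$
*The distance from $\mathbf e_0$ to $\operatorname{span}\{\mathbf e_z:z\in Z,\ z\neq0\}$ is at least $1/\|\mathbf r\|$.*

*Proof.* Take the polynomial of degree $N-1$ for which $\log|F(x)|=\sum_{z\ne0}(\ell(x-z)-\ell(z))$. Split $\ell=\ell_0+\ell_1$ and use $e^{\ell_1(0)-\ell_1(x)}\le C/(1+|x|)$. The last assertion holds because $\mathbf r$ is orthogonal to the span. ∎

### 2.3 Screening the selected frequencies

In this subsection $x_1,\dots,x_k$ is a $t$-peak sequence with $k<N$. Put $b=t/(4\pi)$. Fix a smooth even $\psi\ge0$, supported in $[-b,b]$, with integral one. Set
$$\psi_j=\psi(\cdot-x_j),\qquad\sigma_j=\psi_1+\dots+\psi_j,\qquad I_j=[x_j-b,x_j+b].$$
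The arcs $I_j$ are disjoint, so $\sigma_j\le C$.

Fix a smooth nondecreasing function $\beta$ with $\beta(s)=s$ for $s\le\frac12$ and $\beta(s)=1$ for $s\ge1$. Let $B(s)=\int_0^s\beta$, and define on $H^{1/2}(\mathbb T)$ the convex functionals
$$J_j(u)=\tfrac12\mathcal E(u)+\int B(u)-\int\sigma_ju.$$
Their minimizers measure the potential created when the selected frequencies are spread out to density at most one.

**Lemma 4.** *Each $J_j$ has a smooth minimizer $u_j$, and*
$$\mathcal Lu_j+\beta(u_j)=\sigma_j,\qquad\int\beta(u_j)=j.\tag{8}$$
*With $u_{-1}=u_0=0$ and $H=1+\log(2/t)$, one has $0\le u_1\le\dots\le u_k$ and*
$$u_{j-2}\le H\quad\text{on }I_j.\tag{9}$$

*Proof.* By Jensen's inequality $\int B(u)-j\bar u\ge NB(\bar u)-j\bar u$. This tends to infinity with $|\bar u|$, because $j<N$. The remaining linear term is controlled by $\mathcal E(u)^{1/2}$. Thus $J_j$ is coercive and has a minimizer. Its Euler equation is the first identity in (8), and integration gives the second. The equation gains one Sobolev derivative at a time, so $u_j$ is smooth.

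Suppose that $u_{j-1}-u_j$ has a positive maximum. At that point (8) gives $\mathcal L(u_{j-1}-u_j)\le0$, so the difference is a positive constant. This contradicts $\int\beta(u_{j-1})<\int\beta(u_j)$.

For (9), let $j\ge3$ and normalize $\|F_j\|_\infty=1$. Factoring the corresponding polynomial gives $\log|F_j|=\text{const}+\ell*\mu$. Each root contributes a probability measure to $\mu$: a point mass if it lies on the unit circle, and a Poisson measure otherwise. Thus $\mu\ge\sum_{i\le j-2}\delta_{x_i}$ and $\mu(\mathbb T)<N$. By (4), the smooth function $v=-\psi*\log|F_j|\ge0$ satisfies
$$\mathcal Lv=\psi*\mu-\mu(\mathbb T)/N>\sigma_{j-2}-1.$$
At a positive maximum of $u_{j-2}-v-1$ we would have $\mathcal Lu_{j-2}=\sigma_{j-2}-1<\mathcal Lv$, which is impossible. Hence $u_{j-2}\le v+1$. By (2) and (3), $|F_j|\ge t/2$ within distance $2b$ of $x_j$. So $v\le\log(2/t)$ on $I_j$. ∎

A single frequency may raise the potential considerably. When it does, (9) excludes later frequencies from a long arc, so this can happen only rarely.

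**Lemma 5.** *Let $E_j=-J_j(u_j)$. If $0\le i\le j\le k$ and $j-i\le m\le k$, with $m\geq1$, then*
$$E_j-E_i\le Cm\log(ek/m).\tag{10}$$
*Moreover, if $\phi\ge0$ is Lipschitz and $\{\phi>0\}$ meets $n$ of the arcs $I_j$, then*
$$\int(\sigma_k-1)\phi\le C\sqrt{n\,\mathcal E(\phi)}.\tag{11}$$

*Proof.* Put $\gamma_j=\int u_j\psi_j$. Since $J_j(u_j)=J_{j-1}(u_j)-\gamma_j$, we have $E_j-E_{j-1}\le\gamma_j$.

Let $w=u_j-u_{j-2}$. By (9), $w\ge\gamma_j-H$ at some point of $I_j$. By (8), $\mathcal Lw$ is the difference of two bounded nonnegative functions, each of integral at most two. Therefore (4) and (6) give
$$u_j(y)\ge w(y)\ge\gamma_j-C-4\log(1+|y-x_j|).$$
Consequently there is a constant $s_0$ with the following property. If $\gamma_j\ge s\ge s_0$, then $u_j>H$ within distance $e^{s/5}$ of $x_j$. By (9) and monotonicity, no $x_l$ with $l\ge j+2$ lies there.

Consider the indices of one parity with $\gamma_j\ge s$. The arcs of length $e^{s/5}$ centered at these $x_j$ are disjoint. They lie in $\{u_k\ge1\}$, which has measure at most $k<N$ by (8). Hence
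$$\#\{j:\gamma_j\ge s\}\le2ke^{-s/5}\qquad(s\ge s_0).$$
Integrating in $s$ shows that any $m$ of the $\gamma_j$ sum to at most $Cm\log(ek/m)$. This proves (10).

In particular $E_k\le Ck$. Since $B(s)\le s$ for $s\ge0$, the inequality $J_k(\tau\phi)\ge-E_k$ gives
$$\tau\int(\sigma_k-1)\phi\le Ck+\tfrac12\tau^2\mathcal E(\phi)\qquad(\tau>0).$$
Optimizing $\tau$ yields (11) with $k$ in place of $n$. Now apply this to the subsequence of frequencies whose arcs meet $\{\phi>0\}$. The left side is unchanged, and (11) follows. ∎

**Proposition 1.** *The minimizer satisfies $0\le u_k\le C\sqrt k$.*

*Proof.* Write $u=u_k$, and let $a(h)$ be the measure of $\{u>h\}$. By (8), $a(1)\le k$.

*Step 1: a starting level.* We find $h_0$ with $1\le h_0\le C\sqrt k$ and $a(h_0)\le N/2$. If $k\le N/2$, take $h_0=1$. Otherwise, by Markov's inequality, it suffices to prove $\bar u\le C\sqrt N$.

For $m=2,4,8,\ldots$ not exceeding $k$, put $j=k-m$, $i=\max(0,k-2m)$ and $w=u_j-u_i$. Since $u_j$ minimizes $J_j$ and $J_j-\frac12\mathcal E$ is convex,
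$$\tfrac12\mathcal E(w)\le J_j(u_i)-J_j(u_j)\le E_j-E_i\le Cm\log(eN/m).$$
By (9), $w\le H$ on $\bigcup_{l\ge j+2}I_l$, a set of measure at least $cm$. Let $g$ be the uniform probability density on that set. Then $-\ell*g\le C\log(eN/m)$. By (4) and the Cauchy–Schwarz inequality,
$$\Big|\bar w-\int wg\Big|^2\le\mathcal E(w)\int g\,(-\ell*g)\le Cm\log^2(eN/m).$$
Thus $\bar w\le H+C\sqrt m\log(eN/m)$. Summing over $m$ gives $\bar u_{k-2}\le C\sqrt N$. Finally, $u-u_{k-2}$ has oscillation at most $C\log N$ by (6), and it is less than one somewhere by (8). Hence $\bar u\le C\sqrt N$.

*Step 2: iteration of the levels.* By (4), (5) and (7), $u$ varies by at most $\omega=C\log(k+2)$ between points at distance at most one. For $h\ge h_0$ with $a(h)>0$, put $\phi=(u-h-\omega)_+$.

Every arc $I_j$ meeting $\{\phi>0\}$ lies in $\{u>h\}$, so there are at most $Ca(h)$ such arcs. By (8) and (11),
$$\mathcal E(\phi)\le\int\phi\,\mathcal Lu=\int(\sigma_k-1)\phi\le C\sqrt{a(h)\mathcal E(\phi)}.$$
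So $\mathcal E(\phi)\le Ca(h)$.

On the other hand, $\phi$ vanishes on at least half of any arc of length $2a(h)\le N$. Therefore $\int_{\{\phi=0\}}\kappa(x-y)\,dy\ge1/(\pi^2a(h))$ for every $x$. Integrating over $\{\phi>s\}$ gives
$$a(h+\omega+s)\le\frac{\pi^2a(h)\,\mathcal E(\phi)}{s^2}\le\frac{C_1a(h)^2}{s^2}\qquad(s>0).$$
Define $h_{i+1}=h_i+\omega+(2C_1k2^{-i})^{1/2}$. Induction gives $a(h_i)\le k2^{-i}$. For $i=\lfloor\log_2k\rfloor+1$ this is less than one. Hence
$$\max u\le h_i+\omega\le C\sqrt k+C\log^2(k+2)\le C\sqrt k.\qquad∎$$

### 2.4 Conditioning of the selected atoms

**Proposition 2.** *For any $t$-peak sequence, the Gram matrix of $\mathbf e_{x_1},\dots,\mathbf e_{x_k}$ has smallest eigenvalue at least $e^{-C\sqrt k}$, where $C$ depends only on $t$.*

*Proof.* If $k<N$, put $\nu=1-\beta(u_k)$. Then $0\le\nu\le1$ and $\int\nu=N-k$. By (4) and (8),
$$\ell*(\sigma_k+\nu)=\bar u_k-u_k.$$
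This function has oscillation at most $C\sqrt k$ by Proposition 1. If $k=N$, put $\nu=0$. Compared with the case $k=N-1$, one bounded density of mass one has been replaced by another. By (6), the oscillation of $\ell*(\sigma_k+\nu)$ is again at most $C\sqrt k$.

Fix $j$ and translate the frequencies so that $x_j=0$. Let $Z$ consist of the $x_i$ and, if $k<N$, the $N-k$ points $s_i$ given by Lemma 2 with $a=\frac12$. Since $\nu\le1$, these points are $1$-separated and satisfy $|s_i|\ge\frac12$. Hence $\prod_{z\ne0}\min(1,|z|)\ge c$.

By (5) and the separation of the $x_i$,
$$\Big|\sum_i\ell_1(x-x_i)-\ell_1*\sigma_k(x)\Big|\le\sum_i\frac C{1+|x-x_i|}\le C\log(k+2).$$
Combine this with Lemma 2, (7) and the bound $|\ell_0*(\sigma_k+\nu)|\le C$. It follows that the function $U$ of Lemma 3 is within $C\log(k+2)$ of $\ell*(\sigma_k+\nu)$.

Lemma 3 now gives $|F(x)|\le e^{C\sqrt k}/(1+|x|)$. By (2), $\|\mathbf r\|\le e^{C\sqrt k}$, so $\Delta_j\ge e^{-C\sqrt k}$. The result follows from (1). ∎

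**Theorem 1.** *Suppose that OMP performs $k$ steps on any signal, using $\mathcal D^f$ with $2N\le M\le\infty$. Then*
$$\lambda_k\ge e^{-C\sqrt k},$$
*with $C$ absolute. The same holds for $\mathcal D^c$ and for $\mathcal D^s$ when $2N\le M\le\rho N$, with $C$ depending only on $\rho$.*

*Proof.* The first assertion follows from Lemma 1 and Proposition 2.

For $\mathcal D^c$, extend all vectors evenly to length $2N$ and divide by $\sqrt2$. In terms of the Fourier atoms of that length, the cosine atoms become $(\mathbf e_x+\mathbf e_{-x})/\|\mathbf e_x+\mathbf e_{-x}\|$, with $x\in\frac NM\mathbb Z\cap[0,N)$. Since $x\le N-1/\rho$, the squared denominators $2+2D(2x)$ lie between $c(\rho)$ and $4$.

The correlation functions of the residuals are even and vanish at $x=N$. The argument of Lemma 1 therefore shows that $x_1,-x_1,x_2,-x_2,\ldots$, with $0$ listed at most once, is a $t(\rho)$-peak sequence in dimension $2N$. A combination of the selected cosine atoms with coefficient norm one is a combination of these Fourier atoms with coefficient norm at least $1/\sqrt2$. Proposition 2 gives the bound.

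Multiplication of the $n$-th component by $(-1)^{n-1}$ maps $\mathcal D^c$ onto $\mathcal D^s$, which settles the remaining case. ∎

### 2.5 On the mixed dictionary

Selecting a cosine atom from $\mathcal D^{cs}$ does not force the sine correlation at that frequency to vanish. The preceding argument is therefore unavailable. We show instead that one very small eigenvalue forces many, which the determinant of a greedy selection does not allow.

**Theorem 2.** *Suppose that OMP performs $k\le N/4$ steps on any signal, using $\mathcal D^{cs}$ with $M\ge N$. Then $\lambda_k\ge M^{-C\sqrt k}$, with $C$ absolute.*

*Proof. Step 1: the determinant.* Pad a residual $\mathbf r$ with zeros to length $M$. The unnormalized cosine vectors of that length are orthogonal and have squared norms at least $M/2$. One of them thus has squared inner product at least $\|\mathbf r\|^2/2$ with $\mathbf r$. After restriction to length $N$ and normalization, this gives $|\langle\mathbf d_j,\mathbf r^{j-1}\rangle|^2\ge\|\mathbf r^{j-1}\|^2/(2N)$. Since $\mathbf P_{j-1}\mathbf r^{j-1}=0$,
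$$\|\mathbf d_j-\mathbf P_{j-1}\mathbf d_j\|^2\ge\frac1{2N},\qquad\det\mathbf G_k\ge(2N)^{-k}.\tag{12}$$

*Step 2: extrapolation.* Let $\mathbf c$ be a real unit vector with $\|\mathbf S_k\mathbf c\|=\sqrt{\lambda_k}=e^{-T}$. We may assume $T\ge1$. Extend $g=\mathbf S_k\mathbf c$ to all integers by the formulas defining the atoms. The first entry of each unnormalized atom is at least $1/M$, so the normalizing factors are at most $M$. Thus $|g|\le M^2$ everywhere.

The series $R(z)=\sum_{n\ge0}g(N+1+n)z^n$ defines a rational function with at most $2k$ poles, all simple and on the unit circle. For $|z|>1$ it equals $-\sum_{n\ge1}g(N+1-n)z^{-n}$. On the circle of radius $\varrho=e^{T/N}$, therefore,
$$|R(z)|\le\sqrt Ne^{-T}+\frac{M^2\varrho^{-N}}{\varrho-1}\le2M^3e^{-T}.$$
Let $W$ be the Blaschke product of the disc $|z|<\varrho$ whose zeros are those poles. The maximum principle gives $|RW|\le2M^3e^{-T}$ in that disc.

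The function $-\log|W|$ is nonnegative and harmonic in the unit disc. Its value at zero is at most $2kT/N\le T/2$. By Harnack's inequality it is at most $3T/4$ on $|z|=1/5$. Cauchy's estimate then gives
$$|g(N+1+n)|\le2\cdot5^nM^3e^{-T/4}\qquad(n\ge0).$$
By reflection, the same bound holds for $g(-n)$.

Let $\omega_l$ be the angular frequency $\pi m/M$ of $\mathbf d_l$, and put $\mathbf X=\operatorname{diag}(\cos\omega_l)$. The averaging $g(n)\mapsto\frac12(g(n-1)+g(n+1))$ multiplies the coefficient vector by $\mathbf X$. Set $s=\lceil\sqrt k\rceil$. For a polynomial $p$ of degree at most $s$, with $\|p\|_1$ the sum of the moduli of its coefficients, we obtain
$$\|\mathbf S_kp(\mathbf X)\mathbf c\|\le M^{Cs}e^{-T/4}\|p\|_1.\tag{13}$$

*Step 3: many small eigenvalues.* Group the entries of $\mathbf c$ by frequency, and order the groups by decreasing norm. Let $\xi_1,\xi_2,\ldots$ be the corresponding values of $\cos\omega$. They differ pairwise by at least $M^{-2}$. Let $\tau$ be the norm of group $s+1$, or zero if there is no such group.

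The first group has norm at least $k^{-1/2}$ and involves at most two atoms. By (12), their Gram matrix has smallest eigenvalue at least $1/(4N)$. So the image of this group under $\mathbf S_k$ has norm at least $1/N$.

Apply (13) to the Lagrange polynomial that equals one at $\xi_1$ and vanishes at those of $\xi_2,\dots,\xi_s$ that exist. It has $\|p\|_1\le(2M^2)^s$, and the remaining groups contribute at most $k\tau\|p\|_1$. Hence
$$1\le M^{Cs}(\tau+e^{-T/4}).$$
Either $T\le Cs\log M$, as required, or $\tau\ge M^{-Cs}$.

In the second case, interpolation at $\xi_1,\dots,\xi_{s+1}$ gives $\|p\|_1\le M^{Cs}\|p(\mathbf X)\mathbf c\|$ for every $p$ of degree at most $s$. By (13), $\mathbf G_k$ then has $s+1$ eigenvalues not exceeding $M^{Cs}e^{-T/2}$. The others are at most $k$, so (12) yields
$$(2N)^{-k}\le k^k\big(M^{Cs}e^{-T/2}\big)^{s+1}.$$
Thus $T\le C(s+k/s)\log M\le C\sqrt k\log M$. ∎

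## 3 Worst-case signals

The construction uses frequencies with spacing $1/(1+\eta)$. Each atom remains nearly orthogonal to the span of its predecessors as long as $\eta^2k$ is small. The smallest eigenvalue, however, decays exponentially in $\eta k$.

**Lemma 6.** *Let $\theta>0$ be below a sufficiently small absolute constant. Let $K\ge8$, $N\ge K^2$, $0\le\eta\le\theta/\sqrt K$ and $j\le K$. Suppose that real numbers $x_1,\dots,x_j$ satisfy*
$$\Big|x_j-x_i-\frac{j-i}{1+\eta}\Big|\le2\theta\qquad(i<j).$$
*Then the projection of $\mathbf e_{x_j}$ onto $\operatorname{span}\{\mathbf e_{x_i}:i<j\}$ has norm at most $C\sqrt\theta$.*

*Proof.* Translate so that $x_j=0$. On the real line put $y=x+K-1$ and $v_0(x)=\pi\sqrt{(K^2-y^2)_+}$. The analogue of $\mathcal L$ with kernel $(\pi x)^{-2}$ maps $v_0$ to
$$g(x)=\begin{cases}1,&|y|<K,\\ 1-|y|/\sqrt{y^2-K^2},&|y|>K.\end{cases}$$
This classical identity follows by taking the normal derivative of the harmonic function $\operatorname{Im}(\sqrt{z^2-K^2}-z)$.

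Let $\psi$ be the bump of Sec. 2.3 for $t=1$, and regard $v=\psi*v_0$ as a function on $\mathbb T$. Since $\kappa$ is the periodization of $(\pi x)^{-2}$, the function $\mathcal Lv$ is the periodization of $\psi*g$. On $[-N/2,N/2]$ the nonzero translates contribute $O(K^2/N^2)=O(1/N)$.

Put $\nu=1+\eta\mathcal Lv$, and let $d(x)$ be the distance from $x$ to $\{1,1-2K\}$ in $\mathbb T$. Then $\int\nu=N$ and
$$|\nu(x)-1|\le\frac{C\theta}{\sqrt{1+d(x)}},\qquad\nu=1+\eta+O(\eta/N)\ \text{ on }[-3K/2,0].\tag{14}$$
In particular $\frac12\le\nu\le\frac32$.

Take the points $s_i$, $-N/2<i\le N/2$, of Lemma 2 with $a=0$. Then $s_0=0$, and (14) gives
$$|s_i-i|\le C\theta\sqrt{|i|},\qquad|s_{-i}-x_{j-i}|\le C\theta\quad(1\le i<j).$$
By (14) and Hölder's inequality, the error in Lemma 2 is bounded. By (4), $\ell*\nu=\eta(\bar v-v)$, where $v\ge0$ and $\eta v(0)\le C\theta$. Consequently
$$\sum_i\big(\ell_1(x-s_i)-\ell_1(s_i)\big)\le C.\tag{15}$$

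Form the list $Z=(z_i)$ by replacing $s_{-i}$ with $x_{j-i}$ for $1\le i<j$. By (5), the derivative of $s\mapsto\ell_1(x-s)-\ell_1(s)$ is bounded by $C/(1+|s|)+C/(1+|x-s|)$. When $|s|\ge2|x|+2$ it is also bounded by $C|x|/|s|^2$. The $s_i$ are separated and each moves by at most $C\theta$. The replacement therefore changes the sum in (15) by at most $C\theta\log(2+|x|)$.

For small $\theta$ we thus have $U(x)-U(0)\le C+\frac14\log(2+|x|)$ and $|z_i-i|\le C\theta\sqrt{|i|}\le|i|/4$. At the nonzero integers of $(-N/2,N/2]$, Lemma 3 gives
$$|F(n)|\le C|n|^{-3/4}\min(1,\theta\sqrt{|n|}).$$
By (2),
$$\|\mathbf r\|^2\le1+C\sum_{n\ge1}n^{-3/2}\min(1,\theta^2n)\le1+C\theta.$$
So the squared distance from $\mathbf e_0$ to the span is at least $1-C\theta$. ∎

**Theorem 3.** *There are absolute constants $k_0$, $\rho_0$ and $c>0$ with the following property. Let $k\ge k_0$ and $N\ge4k^2$. For each dictionary below there is a signal on which OMP performs $k$ steps without ties and $\lambda_k\le e^{-c\sqrt k}$:*

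*(a) $\mathcal D^f$, for every $M$ with $\rho_0N\le M\le\infty$;*

*(b) $\mathcal D^c$ and $\mathcal D^{cs}$, for some $M$ with $2N\le M\le2N(1+k^{-1/2})$.*

*Proof.* Fix a small absolute $\theta$, and put $K=2k$ and $\eta=N^{-1}\lfloor\theta N/\sqrt K\rfloor$. For large $k$ we have $\eta\ge\theta/(2\sqrt K)$. In each case we prescribe atoms $\mathbf d_j$ and construct a signal for which OMP selects them in order. Their Gram–Schmidt orthonormalization is denoted by $\mathbf q_j$.

*The signal for (a).* Take $\rho_0=1/(2\theta)$. For $j\le k+1$ choose a dictionary frequency $x_j$ within $\theta$ of $j/(1+\eta)$, and put $\mathbf d_j=\mathbf e_{x_j}$. Lemma 6 gives $\|\mathbf q_j-\mathbf d_j\|\le\delta$, with $\delta=C\sqrt\theta$. Because $D$ is real, the correlation function $Q_j$ of $\mathbf q_j$ is real. By (2) and $D'(0)=0$, we have $|Q_j'(x_j)|\le\pi\delta$.

Starting from $\mathbf g_{k+1}=\mathbf q_{k+1}$, define backwards
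$$\mathbf g_j=\mathbf q_j+\varepsilon_j\mathbf g_{j+1},\qquad\varepsilon_j=\frac{\mathrm i\delta-Q_j'(x_j)}{F_{j+1}'(x_j)},$$
where $F_j$ is the correlation function of $\mathbf g_j$. We claim that this is well defined and that $\|\mathbf g_j-\mathbf d_j\|\le19\delta$.

Assume the claim for $j+1$. Since $x_j-x_{j+1}=-1+O(\theta)$ and $|D'(-1)|\ge1$, we obtain $|F_{j+1}'(x_j)|\ge\frac12$ for small $\theta$. Hence $0<|\varepsilon_j|\le9\delta$. As $\|\mathbf g_{j+1}\|\le2$, the claim follows for $j$.

By construction $F_j(x_j)=Q_j(x_j)$ is real and $F_j'(x_j)=\mathrm i\delta$. So $x_j$ is a critical point of $|F_j|^2$. By (2), $|F_j|^2$ is within $C\delta$ of $D(\cdot-x_j)^2$, together with its first two derivatives. Uniformly in $N$, one has $(D^2)''\le-c$ on a fixed neighborhood of $0$, and $D^2\le1-c$ on the rest of $\mathbb T$. For small $\theta$, therefore, $x_j$ is the unique maximum point of $|F_j|$ on $\mathbb T$.

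Take $\mathbf f=\mathbf g_1$. By induction, OMP selects $\mathbf d_j$ at step $j\le k$ and leaves the residual $\varepsilon_1\cdots\varepsilon_j\mathbf g_{j+1}$.

*The signal for (b).* Take $M=2N(1+\eta)$, which is an integer not exceeding $3N$. We first check that the coherence of $\mathcal D^{cs}$ is at most $1-c_0$, with $c_0>0$ independent of $\theta$.

The sum or difference of two distinct atoms is a combination of at most four Fourier atoms whose frequencies are $\frac16$-separated. At least one coefficient has modulus at least $\frac12$. This includes the case of a cosine and a sine of equal frequency, whose contributions are in quadrature.

The Gram matrices of such Fourier atoms are uniformly positive definite for large $N$. Indeed, from any sequence with $N\to\infty$ one can extract a subsequence along which each mutual distance converges or tends to infinity. Up to signs, the limiting matrix is block diagonal. Its blocks are Gram matrices of distinct exponentials in $L^2(-\frac12,\frac12)$, so it is nonsingular. This proves the coherence bound.

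Now use the even extension from the proof of Theorem 1. Let $\mathbf d_j$ be the cosine atom with $m=2j-1$, whose frequency is $x_j=(j-\frac12)/(1+\eta)$. Apply Lemma 6 in dimension $2N$ to the progression $-x_j,\dots,-x_1,x_1,\dots,x_j$. By complex conjugation the conclusion holds at both ends: each of $\mathbf e_{\pm x_j}$ has projection of norm $O(\sqrt\theta)$ on the span of the other $2j-1$ atoms. Hence $\|\mathbf q_j-\mathbf d_j\|\le\delta=C\sqrt\theta$.

Take $\mathbf f=\sum_{j=1}^k\delta^j\mathbf q_j$. Rapidly decreasing coefficients are also used to steer greedy selection in [15]. After $\mathbf d_1,\dots,\mathbf d_{j-1}$ have been selected, the residual divided by $\delta^j$ is within $3\delta$ of $\mathbf d_j$. If $6\delta<c_0$, then $\mathbf d_j$ is the unique next choice.

*The eigenvalue.* In both cases put $m=\lceil k/2\rceil$. Let $\mathbf r$ be a unit vector orthogonal to all the selected atoms except $\mathbf d_m$. Let $F$ be its correlation function, taken after even extension in case (b). It extends to an entire function with $|F(z)|\le e^{\pi|\operatorname{Im}z|}$, and it vanishes at $x_i$ for $i\le k$, $i\ne m$.

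For $1\le s\le k/4$, at least $2(1+\eta)s-3$ of these zeros lie within distance $s$ of $x_m$. Jensen's formula on the circle of radius $k/4$ gives
$$\log|F(x_m)|\le\frac k2-\int_1^{k/4}\Big(2(1+\eta)-\frac3s\Big)ds\le-\frac{\eta k}2+3\log k+C.$$
Thus $\Delta_m\le Ck^3e^{-\eta k/2}$, and (1) completes the proof. ∎

## 4 Cost of the self projection steps

We recall the projection step of SPMP [3, 4], started from the OMP residual $\mathbf r^{j-1}$. It sets $\mathbf r^{j,0}=\mathbf r^{j-1}-\langle\mathbf d_j,\mathbf r^{j-1}\rangle\mathbf d_j$. It then repeats
$$\mathbf r^{j,i}=\mathbf r^{j,i-1}-\langle\mathbf d,\mathbf r^{j,i-1}\rangle\mathbf d,$$
where $\mathbf d$ maximizes $|\langle\mathbf d,\mathbf r^{j,i-1}\rangle|$ among $\mathbf d_1,\dots,\mathbf d_j$. Let $n_k(\epsilon)$ be the largest, over $j\le k$, of the numbers of iterations needed to reach $\|\mathbf P_j\mathbf r^{j,i}\|\le\epsilon\|\mathbf P_j\mathbf r^{j,0}\|$.

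**Theorem 4.** *For any dictionary, any signal on which OMP selects $k$ atoms with nonzero correlations, and $0<\epsilon\le1/(2\sqrt k)$,*
$$\frac1{4k\lambda_k}-1\le n_k(\epsilon)\le\Big\lceil\frac{2k}{\lambda_k}\log\frac1\epsilon\Big\rceil.\tag{16}$$
*In particular, for $\mathcal D^f$ with $M\ge\rho_0N$, $N\ge4k^2$ and $k$ sufficiently large,*
$$e^{c\sqrt k}\le\sup_{\mathbf f}n_k(1/k)\le e^{C\sqrt k}.$$

*Proof.* The upper bound in (16) is that of [4]. Each iteration lowers $\|\mathbf P_j\mathbf r\|^2$ by at least $\|\mathbf S_j^*\mathbf r\|^2/j\ge(\lambda_k/k)\|\mathbf P_j\mathbf r\|^2$.

For the lower bound, take a unit vector $\mathbf v$ in the range of $\mathbf S_k$ with $\|\mathbf S_k^*\mathbf v\|^2=\lambda_k$. One of the Gram–Schmidt vectors satisfies $|\langle\mathbf v,\mathbf q_j\rangle|\ge k^{-1/2}$. For this $j$ write $\mathbf P_j\mathbf r^{j-1}=\gamma\mathbf q_j$, with $\gamma\ne0$.

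The vector $\mathbf P_j\mathbf r^{j,i}$ is obtained from $\gamma\mathbf q_j$ by subtracting $i+1$ multiples of selected atoms. By Pythagoras' theorem, the squared moduli of the multipliers sum to at most $|\gamma|^2$. Every selected atom has inner product of modulus at most $\sqrt{\lambda_k}$ with $\mathbf v$. Therefore
$$\|\mathbf P_j\mathbf r^{j,i}\|\ge|\gamma|\big(k^{-1/2}-\sqrt{(i+1)\lambda_k}\big).$$
Since $\|\mathbf P_j\mathbf r^{j,0}\|\le|\gamma|$, reaching accuracy $\epsilon$ requires $(i+1)\lambda_k\ge1/(4k)$. The last assertion follows from Theorems 1 and 3. ∎

**Remark 1:** For $\mathcal D^f$ with $M\geq2N$, Theorem 1 persists when the projections are stopped at a finite tolerance. Suppose that each projection $j<k$ ends with a residual $\mathbf r$ satisfying
$$\max_{i\le j}|\langle\mathbf d_i,\mathbf r\rangle|\le e^{-C'\sqrt k}\alpha,\qquad\alpha=\max_{\mathbf d\in\mathcal D^f}|\langle\mathbf d,\mathbf r\rangle|>0,$$
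where $C'$ is a sufficiently large absolute constant. If $x_1,\dots,x_j$ is a $\frac16$-peak sequence, Proposition 2 gives $\|\mathbf P_j\mathbf r\|\le\alpha/10$. The correlation function of $\mathbf r-\mathbf P_j\mathbf r$ then vanishes at $x_1,\dots,x_j$. Its modulus is at least $0.9\alpha$ at $x_{j+1}$ and at most $5.1\alpha$ everywhere. By induction all $k$ frequencies form a $\frac16$-peak sequence, and Proposition 2 applies.

## 5 Conclusions

Greedy selection limits the ill conditioning that a coherent trigonometric dictionary can produce. Arbitrary sets of $k$ atoms from a redundant Fourier dictionary can be exponentially ill conditioned. For redundancy at least two, the sets selected by OMP always satisfy $\lambda_k\ge e^{-C\sqrt k}$. For large redundancy, large $k$ and $N\ge4k^2$, the order $\sqrt k$ is exact, and it also determines the worst-case cost of the self projections. In that range the well-posedness required in [4] does not follow, with any polynomial bound, from greedy selection alone.

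Three questions are not settled here.

- For $\mathcal D^{cs}$, a factor $\log M$ separates the exponents in Theorems 2 and 3.
- The examples for the real dictionaries have $M/N\to2$. They do not cover the exact value $M=2N$ used in the experiments of [4], although Theorems 1 and 2 do.
- The residuals of the worst-case signals decrease geometrically. They do not show that the same conditioning occurs at a moderate signal to noise ratio, and so they do not conflict with the small iteration counts reported in [4].
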